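# Estimating the Latent Law of a Random Dot Product Graph: The Minimax Rate from Bounded Degree to Dense

Claude

*Autonomous unpublished manuscript*

## Abstract

A random dot product graph is specified by the law of its latent positions. This law is usually estimated by the empirical distribution of a spectral embedding, whose rows carry noise of order $\Delta^{-1/2}$ when degrees are of order $\Delta$. We determine the best possible rate. For well-conditioned models of fixed rank $d$ and any signature, and for every $\Delta$ between a constant and $n$, the minimax risk in Wasserstein distance is of order
$$r_d(n)+\frac{\log\bigl(1+\sqrt{L/\Delta}\bigr)}{L},\qquad L=\log\bigl(e+n\Delta^{-d/2}\bigr),$$
where $r_d(n)$ is the rate for directly observed positions. The same rate holds for the graphon in $L^1$ and in cut distance. The second term improves on $\Delta^{-1/2}$ by $\sqrt{\log n}$ over a polynomial range of degrees, and is of order $\log\log n/\log n$ at bounded degree. A polynomial-time estimator built from weighted star counts attains the rate. For rank-$d$ models with $K\ge2$ blocks and no separation assumption, the rate is $n^{-1/2}+\Delta^{-1/2}n^{-1/(4(K-d)+2)}$.

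## 1 Introduction

The latent positions of a random graph belong to the nodes that happened to be sampled. Their law belongs to the population. It is what one needs in order to compare networks on different node sets or to generate new ones. Optimal rates for the individual positions are known (Xie and Xu, 2020; Yan and Levin, 2023). For the law, the available rates come from estimating the positions and taking their empirical distribution (Levin and Levina, 2019; Lei, 2021). To our knowledge, the minimax rate has remained open.

We work with generalized random dot product graphs (Rubin-Delanchy et al., 2022). Up to scaling these are all graphons of finite rank, including degree-corrected and mixed-membership block models. We assume that the second-moment matrix of the positions is well conditioned. We assume no smoothness, no density, and no separation between blocks.

Our theorem (Section 3) gives the minimax rate up to constant factors. The law can be estimated more accurately than its sample points. At bounded degree a typical position cannot be estimated consistently, yet the law is learned at rate $\log\log n/\log n$.

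Both directions of the proof pass through moments. For the upper bound, a rough embedding of half the graph supplies weights. Weighted stars centered in the other half then estimate the characteristic function of a linear image of the latent law. The error of the rough embedding affects only the linear map, which can be undone at rate $n^{-1/2}$ (Section 4). For the lower bound, we show that latent laws with matching local moments give nearly identical laws of the whole graph (Section 5). The rows of an adjacency matrix are dependent, so this step needs a substitute for tensorization.

**Contributions.** (i) The minimax rate for the latent law, for every fixed rank and signature, from bounded degree to dense graphs. (ii) A polynomial-time estimator attaining it. (iii) The minimax rate for rank-deficient block models without separation. (iv) A comparison inequality that turns moment matching into closeness of graph laws.

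## 2 Related Work

**Embeddings and latent laws.** The rows of the adjacency spectral embedding fluctuate at scale $\Delta^{-1/2}$ (Athreya et al., 2016; Rubin-Delanchy et al., 2022). Lei (2021) and Levin and Levina (2019) bound the Wasserstein error of their empirical law, modulo orthogonal transformations, by an embedding error plus a sampling error. In our setting that argument gives at best $r_d(n)+\Delta^{-1/2}$.

**Graphons and motifs.** Klopp, Tsybakov and Verzelen (2017) and Klopp and Verzelen (2019) study minimax rates for step graphons. Their classes allow arbitrarily small eigenvalues, which can be undetectable at size $\Delta^{-1/2}$. Our conditioning assumption removes that obstruction.

Moment methods for networks go back to Bickel, Chen and Levina (2011). The closest precedent for our estimator is due to Abbe, Li and Sly (2023). They estimate eigenfunction moments by weighted stars and prove consistency at bounded degree above the Kesten–Stigum threshold. The combination of spectral weights with star counts is theirs. We add a treatment of stars of growing order that is optimal across densities.

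Dharmawan and Chin (2026) use quadrature rules and an even-subgraph expansion to construct rank-two latent laws that small motifs cannot separate. Our lower bounds use both devices, but must control the entire graph law. The impossibility statement at small degree follows the second-moment argument of Mossel, Neeman and Sly (2015).

**Mixtures.** For independent observations, logarithmic gains from moment matching are well understood. See Dedecker and Michel (2013) for deconvolution, Vinayak et al. (2019) for binomial mixtures, and Miao et al. (2024) for Poisson mixtures. Matching moments separately in many small cells is an idea of Han, Jiao and Weissman (2018). Exponents of the form $1/(4k-2)$ for finite mixtures appear in Heinrich and Kahn (2018) and Wu and Yang (2020), and we adapt the latter's interpolation method. In these problems the noise law is known. In a graph, the noise in each row depends on all the other unknown positions.

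## 3 Model and Main Theorem

**Generative model.** Fix $J=\operatorname{diag}(I_p,-I_q)$ with $p\ge1$ and $d=p+q$, and write $\langle x,y\rangle=x^\top Jy$. The Euclidean product and norm are $x\cdot y$ and $|x|$. Let $\mathcal P$ be the set of probability measures $\mu$ on the closed unit ball of $\mathbb R^d$ such that
$$0\le\langle x,y\rangle\le1\quad(x,y\in\operatorname{supp}\mu),\qquad \int xx^\top d\mu\succeq\lambda I .$$
Let $\mathcal P_K$ consist of the members with at most $K$ atoms.

Draw $X_1,\dots,X_n$ independently from $\mu$. Given these, the edges $A_{uv}$, $u<v$, are independent Bernoulli variables with means $\rho W_{uv}$, where $W_{uv}=\langle X_u,X_v\rangle$ and $0<\rho\le1$. Put $\Delta=n\rho$. An estimator sees $A$ and knows $J,\lambda,\rho$, and $K$ when relevant. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $J,\lambda,K$.

**Losses.** Let $\mathcal W$ be the Wasserstein-1 distance. The model is invariant under linear maps that preserve $J$, so we use
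$$\delta_W(\hat\mu,\mu)=\inf_{Q^\top JQ=J}\mathcal W(Q_\#\hat\mu,\mu).$$
For $q=0$ this is the orthogonal Wasserstein distance.

The graphon of $\mu$ is the kernel $\langle\cdot,\cdot\rangle$ on $(\mathbb R^d,\mu)$. For two integrable kernels, $\delta_1$ and $\delta_\square$ are the infima, over couplings of their probability spaces, of the $L^1$ norm and the cut norm of their difference. Both are pseudometrics (Janson, 2013). We take the cut norm of $D$ to be $\sup_{|f|,|g|\le1}|\mathbb E\,f(Z)D(Z,Z')g(Z')|$, with $Z,Z'$ independent. By bilinearity,
$$\delta_\square\le\delta_1\le\delta_W(2+\delta_W).\tag{1}$$

**The rate.** Set
$$r_d(n)=\begin{cases}n^{-1/2},&d=1,\\ \sqrt{\log n/n},&d=2,\\ n^{-1/d},&d\ge3,\end{cases}
\qquad L=\log\bigl(e+n\Delta^{-d/2}\bigr),\qquad
\psi=\frac{\log\bigl(1+\sqrt{L/\Delta}\bigr)}{L}.$$

**Theorem 3.1.** *There is $\lambda_0(J)>0$ such that for each $0<\lambda\le\lambda_0$ there is $\Delta_0(J,\lambda)$ with the following properties. Let $\delta$ be any of $\delta_W,\delta_1,\delta_\square$, and let $\mathcal R(\cdot)$ be the minimax expected $\delta$-loss over a class. For $\delta_1$ and $\delta_\square$, an estimator may return any integrable kernel.*

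*(a) Arbitrary laws. For $\Delta_0\le\Delta\le n$,*
$$\mathcal R(\mathcal P)\asymp r_d(n)+\psi ,$$
*and a polynomial-time estimator attains this rate.*

*(b) Block models. For $K\ge\max(d,2)$ and $\Delta_0\le\Delta\le n$,*
$$\mathcal R(\mathcal P_K)\asymp n^{-1/2}+\Delta^{-1/2}\,n^{-1/(4(K-d)+2)} .$$

*(c) A degree threshold is necessary. If $d\ge2$ and $\Delta\le100$, then $\mathcal R(\mathcal P)\ge c$.*

The upper bounds hold for every $\lambda>0$. The restriction $\lambda\le\lambda_0$ only ensures that the class contains our hard instances. Part (a) has the following regimes.

| Degree | Order of $\psi$ |
|---|---|
| $\Delta\asymp1$ | $\log\log n/\log n$ |
| $\Delta\le\log n$ | $\log(e\log n/\Delta)/\log n$ |
| $\log n\le\Delta\le n^{2/d-\epsilon}$, with $\epsilon>0$ fixed | $(\Delta\log n)^{-1/2}$ |
| $\log n\le\Delta\le n^{2/d}$ | $\bigl(\Delta\log(e+n\Delta^{-d/2})\bigr)^{-1/2}$ |
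| $\Delta\ge n^{2/d}$ | $\Delta^{-1/2}$, dominated by $r_d(n)$ |

**Why this logarithm.** A ball of radius $\Delta^{-1/2}$ cannot be resolved node by node. If $\mu$ is spread over a $d$-dimensional region, such a ball holds about $n\Delta^{-d/2}$ nodes. This local sample size limits how many moments can be estimated inside the ball.

## 4 The Star Route

**Rough weights suffice.** Split the nodes into $V_0$, of size $n_0=\lfloor n/2\rfloor$, and $V_1$, of size $n_1=n-n_0$.

**Lemma 4.1.** *For $\Delta\ge\Delta_0$, one can compute from the graph on $V_0$ vectors $h_j\in\mathbb R^d$, $j\in V_0$, with $|h_j|_1\le1$ and the following property. The matrix*
$$M=\frac1n\sum_{j\in V_0}h_jX_j^\top J$$
*has least singular value at least a constant $c_1>0$, on an event $\mathcal E$ of probability at least $1-Cn^{-1/2}$.*

Put $\nu=M_\#\mu$, a measure on the unit ball. Given the positions and edges within $V_0$, the pairs $(X_u,(A_{uj})_{j\in V_0})$, $u\in V_1$, are i.i.d. It is enough to estimate $\nu$.

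**Proposition 4.2.** *Any estimator $\hat\nu$ supported in the unit ball can be converted into an estimator $\hat\mu$, supported in a ball of radius $C$, such that*
$$\mathbb E\,\delta_W(\hat\mu,\mu)\le C\,\mathbb E\bigl[\mathcal W(\hat\nu,\nu)\mathbf 1_{\mathcal E}\bigr]+Cn^{-1/2}.$$

The conversion uses the edges within $V_1$ to estimate the bilinear form in the coordinates $y=Mx$.

**Stars give the characteristic function.** Write $\varphi_\nu(\omega)=\int e^{\mathrm i\omega\cdot y}d\nu(y)$. For $u\in V_1$ define
$$G_u(\omega)=\prod_{j\in V_0}\Bigl(1+\frac{\mathrm i\,A_{uj}\,\omega\cdot h_j}{\Delta}\Bigr).$$
Its homogeneous part of degree $s$ is a weighted count of the $s$-stars centered at $u$. Averaging over the edges at $u$ gives
$$\prod_{j\in V_0}\Bigl(1+\frac{\mathrm i\,W_{uj}\,\omega\cdot h_j}{n}\Bigr),\tag{2}$$
which approximates $e^{\mathrm i\omega\cdot MX_u}$. To control the variance we discard large stars. Let
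$$\Omega=\max\Bigl(1,\Bigl\lfloor\min\bigl\{(84\psi)^{-1},\,n^{1/\max(d,2)}\bigr\}\Bigr\rfloor\Bigr).$$
Let $\tilde G_u$ be the part of $G_u$ of degree at most $8\Omega$, and put $\hat\varphi=n_1^{-1}\sum_{u\in V_1}\tilde G_u$.

Let $\mathcal T$ be the set of real trigonometric polynomials $f(y)=\sum f_\omega e^{\mathrm i\omega\cdot y}$, with $\omega\in\mathbb Z^d$ and $0<|\omega|_\infty\le\Omega$, that satisfy $|\nabla f|\le1$ everywhere. Define
$$\|a\|_{\mathcal T}=\sup_{f\in\mathcal T}\Bigl|\sum_\omega f_\omega a(\omega)\Bigr|.$$

**Proposition 4.3.** *Let $\hat\nu$ minimize $\|\varphi_{\hat\nu}-\hat\varphi\|_{\mathcal T}$ over probability measures on the unit ball. Then $\mathbb E\,\mathcal W(\hat\nu,\nu)\le C(r_d(n)+\psi)$.*

**Finitely many blocks.** Put $k=K-d+1$. By the conditioning assumption, at most $k$ atoms can lie close together. Frequencies of order $\sqrt\Delta$ then suffice, provided the second-order error in (2) is corrected.

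**Proposition 4.4.** *For $\mu\in\mathcal P_K$ there is an estimator $\hat\nu$, supported in the unit ball, with*
$$\mathbb E\bigl[\mathcal W(\hat\nu,\nu)\mathbf 1_{\mathcal E}\bigr]\le C\bigl(n^{-1/2}+\Delta^{-1/2}n^{-1/(4k-2)}\bigr).$$

Together with (1), Propositions 4.2–4.4 give the upper bounds of Theorem 3.1.

## 5 The Information Barrier

All hard instances lie in the closed ball $\mathbb B$ of radius $1/10$ about $x_0=e_1/2$. On this ball $1/10\le\langle x,y\rangle\le1/2$.

**Two quadrature rules.** For $m\ge3$ and $b\in\{0,1\}$, let
$$\beta_b=\frac1m\sum_{j=0}^{m-1}\delta_{\cos((2j+b)\pi/m)} .$$
These are classical rules for the arcsine law. For odd $m$ they are its two Gauss–Radau rules.

**Lemma 5.1.** *The measures $\beta_0,\beta_1$ share their moments through degree $m-1$. Both have mean $0$ and second moment $1/2$. Each $t\in\operatorname{supp}\beta_b$ is at distance at least $(1-t^2)/(m+2)$ from $\operatorname{supp}\beta_{1-b}$. If $m=2k-1$, each measure has $k$ atoms.*

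Write $\beta_b^{x,\eta}$ for the image of $\beta_b$ under $t\mapsto x+\eta te_1$.

**From moments to graph laws.** The next bound is the main step.

**Proposition 5.2.** *Let $\mu_b=(1-w)\mu_*+w\beta_b^{x,\eta}$, $b=0,1$, where $0<w\le1$ and $\mu_*$ is a probability measure. Suppose both $\mu_b$ are supported in $\mathbb B$, and let $P_b$ be the corresponding laws of $A$. If $440\Delta\eta^2\le m$, then*
$$\mathrm{TV}(P_0,P_1)^2\le2nw\Bigl(\frac{440\,\Delta\eta^2}{m}\Bigr)^{m}.$$

Changing one node at a time would give $(nw)^2$ in place of $nw$, and hence the wrong exponent in Theorem 3.1(b). We instead bound the Fisher information along the segment from $\mu_0$ to $\mu_1$. The correlation between two nodes' scores is controlled by the influence of the one edge they share.

**Removing the symmetry.** Choose $v_1,\dots,v_d\in\mathbb B$ such that $(v_1,\dots,v_d)$ and $(x_0,v_2,\dots,v_d)$ are bases, and the numbers $\langle v_a,v_a\rangle$ differ from one another and from $1/4$. Generic points have these properties. Fix a closed cube $U\subset\mathbb B$, centered at $x_0$, on which $\langle x,x\rangle$ avoids all these numbers. For a probability measure $\pi$ on $U$, put
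$$\mu^{\rm I}_\pi=\frac12\pi+\frac1{2d}\sum_{a=1}^d\delta_{v_a},\qquad
\mu^{\rm II}_\pi=\frac1d\Bigl(\pi+\sum_{a=2}^d\delta_{v_a}\Bigr).$$
In family II we require $\pi$ to have mean $x_0$. Both families lie in $\mathcal P$ when $\lambda_0$ is small.

**Lemma 5.3.** *Within either family, $\delta_\square(\mu_\pi,\mu_{\pi'})\ge c\,\mathcal W(\pi,\pi')$.*

The lower bound $\psi$ comes from many quadrature pairs in family I. The lower bound for block models comes from one pair in family II. Appendix A.7 gives the details.

## 6 Scope and Discussion

The degree threshold is used only in Lemma 4.1. The rest of the upper bound holds for all $\Delta\ge1$. Any procedure that supplies bounded weights with a well-conditioned $M$ can therefore replace the spectral step, with its failure probability added to the risk.

**Limitations.** We do not identify the smallest admissible $\Delta_0$, and we do not claim that it is the Kesten–Stigum threshold. The rank, the conditioning and the number of blocks are fixed, and the dependence of the constants on them is not optimized. We do not treat Wasserstein distances of higher order.

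## Appendix A: Proofs

Except in A.8, we have $n\ge\Delta\ge\Delta_0$, so $n$ and $\Delta$ may be assumed larger than a constant.

### A.1 The weights

We use the following theorem of Le, Levina and Vershynin (2017). Consider a graph on $N$ vertices with independent edges of probabilities $p_{uv}$, and put $D=N\max p_{uv}$. With probability at least $1-1/N$, the following holds for every set of at most $10N/D$ vertices. If deleting their incident edges leaves an adjacency matrix $A'$ of maximum degree $D'$, then $\|A'-\mathbb EA\|\le C(\sqrt D+\sqrt{D'})$.

Apply this conditionally on the positions, either to the graph on $V_0$ or to the whole graph. Let $A^\circ$ result from deleting the edges at vertices of degree above $2\Delta$. By Chernoff's bound, each vertex has such a degree with probability at most $e^{-\Delta/3}\le3/\Delta$.

If $\Delta\ge6\log n$, there is no such vertex with probability at least $1-1/n$. Otherwise, note that two degrees are independent given their common edge, so the indicators of the two events have covariance at most $\rho$. By Chebyshev's inequality, more than $10N/\Delta$ vertices are affected with probability at most $C\Delta^3/n$. In both cases, with $W=(W_{uv})$ including its diagonal,
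$$\mathbb P\bigl(\|A^\circ-\rho W\|>C\sqrt\Delta\bigr)\le\frac{C}{\max(\Delta,\sqrt n)}.\tag{3}$$

**Proof of Lemma 4.1.** Let $\mathbf X$ have rows $X_j^\top$, $j\in V_0$. By Hoeffding's inequality, $\mathbf X^\top\mathbf X\succeq(\lambda n_0/2)I$ outside an event of probability $Ce^{-cn}$. Then $\rho\mathbf XJ\mathbf X^\top$ has rank $d$, and its nonzero singular values are at least $c\Delta$.

Let the columns of $\hat{\mathbf U}$ be orthonormal eigenvectors of $A^\circ$ for its $d$ eigenvalues of largest modulus. By (3) and the Davis–Kahan theorem, with the required probability there is an orthonormal basis $\mathbf U$ of the column space of $\mathbf X$ with $\|\hat{\mathbf U}-\mathbf U\|_F\le C\Delta^{-1/2}$. The rows of $\mathbf U$ have norm at most $\sqrt{2/(\lambda n_0)}$.

Put $\kappa=\sqrt{\lambda n_0/(2d)}$. Let $h_j$ be the projection of $\kappa\hat{\mathbf U}_j$ onto the ball of radius $d^{-1/2}$, so that $|h_j|_1\le1$. This ball contains $\kappa\mathbf U_j$, and hence
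$$\frac1{n_0}\sum_j|h_j-\kappa\mathbf U_j|^2\le C/\Delta .$$
Thus $M$ is within $C\Delta^{-1/2}$ of $(\kappa/n)\mathbf U^\top\mathbf XJ$. The least singular value of the latter is at least $(\kappa/n)\sqrt{\lambda n_0/2}\ge c$. Take $\Delta_0$ large. ∎

### A.2 Undoing the linear map

**Proof of Proposition 4.2.** Condition on the positions and edges within $V_0$. Put $\Sigma=\int xx^\top d\mu$ and $\hat Y_u=\Delta^{-1}\sum_{j\in V_0}A_{uj}h_j$. Then $\mathbb E[\hat Y_u\mid X_u]=MX_u$, and $\mathbb E|\hat Y_u|^4\le C$ since $\Delta\ge1$. Define
$$\hat S=\frac1{n_1\Delta^2}\sum_{u\in V_1}\ \sum_{j\ne j'\in V_0}A_{uj}A_{uj'}h_jh_{j'}^\top,\qquad
\hat H=\frac1{n_1(n_1-1)\rho}\sum_{u\ne v\in V_1}A_{uv}\hat Y_u\hat Y_v^\top .$$
The matrix $\hat S$ estimates $S=M\Sigma M^\top$ with bias $O(1/n)$ and entrywise variance $O(1/n)$.

The matrix $\hat H$ is unbiased for $H=M\Sigma J\Sigma M^\top$. Consider one entry of its summands $\rho^{-1}A_{uv}\hat Y_u\hat Y_v^\top$. Summands on disjoint pairs are independent. The expected product of two summands is $O(1)$ if they share one vertex and $O(1/\rho)$ if they share both. The variance is therefore $O(1/n+1/(n^2\rho))=O(1/n)$.

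On $\mathcal E$ we have
$$B:=S^{-1}HS^{-1}=M^{-\top}JM^{-1}.$$
Put $\hat B=\hat S^{-1}\hat H\hat S^{-1}$. If $\hat B$ exists, has the signature of $J$, and has norm at most $2c_1^{-2}$, use its spectral decomposition to write $\hat B=\hat T^\top J\hat T$ with $\|\hat T\|^2=\|\hat B\|$, and return $\hat\mu=\hat T_\#\hat\nu$. Otherwise return the point mass at $0$. The loss is always bounded.

Suppose that $\mathcal E$ holds and that $\zeta=\|\hat S-S\|+\|\hat H-H\|$ is below a small constant. The second condition fails with probability $O(1/n)$. Then $\|\hat B-B\|\le C\zeta$, so $E=JM^\top\hat BM$ satisfies $\|E-I\|\le C\zeta$ and $E^\top J=JE$. Its power-series square root $R$ inherits both properties.

The matrix $T=RM^{-1}$ therefore satisfies $T^\top JT=\hat B$ and $\|T-M^{-1}\|\le C\zeta$. In particular $\hat B$ passes the tests above, and $T\hat T^{-1}$ preserves $J$. Consequently
$$\delta_W(\hat\mu,\mu)\le\mathcal W\bigl(T_\#\hat\nu,(M^{-1})_\#\nu\bigr)\le C\zeta+C\,\mathcal W(\hat\nu,\nu).$$
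Take expectations. ∎

### A.3 Arbitrary laws

**Proof of Proposition 4.3.** Condition on the positions and edges within $V_0$.

*Step 1 (smoothing).* We use a Fourier smoothing bound of the kind in Bobkov and Ledoux (2021). The unit ball embeds isometrically in $(\mathbb R/2\pi\mathbb Z)^d$, so a 1-Lipschitz function on the ball extends to one on the torus. Convolution with a product of Jackson kernels of degree at most $\Omega$ keeps it 1-Lipschitz and changes it by at most $C/\Omega$. Hence
$$\mathcal W(\hat\nu,\nu)\le\|\varphi_{\hat\nu}-\varphi_\nu\|_{\mathcal T}+C/\Omega\le2\|\hat\varphi-\varphi_\nu\|_{\mathcal T}+C/\Omega.\tag{4}$$
Parseval's identity gives $\sum|\omega|^2|f_\omega|^2\le1$ for $f\in\mathcal T$, so
$$\|a\|_{\mathcal T}^2\le\sum_{0<|\omega|_\infty\le\Omega}|a(\omega)|^2/|\omega|^2.\tag{5}$$

*Step 2 (moments of the star polynomial).* Let $N$ be the number of neighbors of $u$ in $V_0$. Then $\mathbb Ez^N\le e^{\Delta(z-1)}$ for $z\ge1$. Put $w=|\omega|_\infty$. Each nontrivial factor of $G_u$ is $1$ plus an imaginary number of modulus at most $w/\Delta$. So, for every real $\omega$,
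$$\mathbb E|G_u(\omega)|^2\le\mathbb E(1+w^2/\Delta^2)^N\le e^{w^2/\Delta}.\tag{6}$$
Now let $w\le\Omega$. The degree-$s$ part of $G_u$ has modulus at most $\binom Ns(w/\Delta)^s$. Thus $|G_u-\tilde G_u|\le2^{-8\Omega}(1+2w/\Delta)^N$, which gives
$$\mathbb E|G_u-\tilde G_u|\le e^{-\Omega},\qquad\mathbb E|\tilde G_u|^2\le4e^{4w^2/\Delta}.\tag{7}$$
Also $|\tilde G_u|\le(1+\Omega/\Delta)^{8\Omega}2^N$, so $\mathbb E|\tilde G_u|^2\le(1+\Omega/\Delta)^{16\Omega}e^{3\Delta}$. Using (7) if $\Omega\le\Delta$, and this last bound otherwise, we obtain
$$\mathbb E|\tilde G_u|^2\le4\exp\bigl(21\,\Omega\log(1+\Omega/\Delta)\bigr).$$

Put $y=\sqrt{L/\Delta}$. Since $\log(1+y)\ge y/(1+y)$,
$$1+\frac1{\Delta\psi}\le(1+y)^2,\qquad\frac1\psi\le\sqrt{L\Delta}+L\le2L\sqrt\Delta .$$
If $\Omega\le(84\psi)^{-1}$, the first inequality gives $21\Omega\log(1+\Omega/\Delta)\le L/2$. Otherwise $\Omega=1$ and (7) applies. In either case,
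$$\mathbb E|\tilde G_u|^2\le Ce^{L/2},\qquad\Omega\le2L\sqrt\Delta.\tag{8}$$

*Step 3 (variance).* Apply (5), using (7) for $w\le\sqrt\Delta$ and (8) for larger $w$:
$$\mathbb E\|\hat\varphi-\mathbb E\hat\varphi\|_{\mathcal T}^2\le\frac Cn\sum_{0<|\omega|_\infty\le\Omega}|\omega|^{-2}+\mathbf 1\{\Omega>\sqrt\Delta\}\,\frac{Ce^{L/2}\Omega^d}{n\Delta}.$$
The first term is at most $Cr_d(n)^2$, because $\Omega\le n^{1/\max(d,2)}$. If the second is present, then $\Delta^{d/2}\le\Omega^d\le n$, so $\Delta^{d/2}/n\le Ce^{-L}$. By (8), that term is then at most $C\Omega^{-2}L^{d+2}e^{-L/2}\le C\Omega^{-2}$.

*Step 4 (bias).* Fix $X_u$, and let $D_j=n^{-1}W_{uj}\,h_j\cdot\nabla$. These commuting operators act on trigonometric polynomials of coordinate degree at most $\Omega$, with the supremum norm. Bernstein's inequality gives $\|D_j\|\le\Omega/n$. For $f\in\mathcal T$ we also have $\|D_jf\|_\infty\le1/n$. By (2),
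$$\sum_\omega f_\omega\,\mathbb E[G_u(\omega)\mid X_u]=\Bigl(\prod_j(1+D_j)f\Bigr)(0),\qquad f(MX_u)=\Bigl(\prod_je^{D_j}f\Bigr)(0).$$
Write $1+D_j=e^{D_j}(1+R_j)$, where
$$R_j=-D_j^2\int_0^1se^{-sD_j}\,ds .$$
The exponentials are translations, hence isometries. So $\|R_j\|\le\Omega^2/(2n^2)$ and $\|R_jf\|_\infty\le\Omega/(2n^2)$. Telescoping and using $\Omega^2\le n$,
$$\Bigl\|\prod_j(1+R_j)f-f\Bigr\|_\infty\le\frac{\Omega}{2n}\,e^{\Omega^2/(2n)}\le n^{-1/2}.$$
Therefore $\|\mathbb EG_u-\varphi_\nu\|_{\mathcal T}\le n^{-1/2}$. By (5) and (7), truncation adds at most $(2\Omega+1)^{d/2}e^{-\Omega}\le C/\Omega$.

Insert Steps 3 and 4 into (4), and note that $1/\Omega\le C(\psi+r_d(n))$. ∎

**Computation.** There are at most $3^dn$ frequencies. Each $\tilde G_u(\omega)$ is computed by the recursion for elementary symmetric polynomials. Restricting $\hat\nu$ to a grid of mesh $c/\Omega$ costs $O(1/\Omega)$ in (4). Replacing $|\nabla f|\le1$ by the constraints $|\partial_af|\le1$ on a torus grid of mesh $c/\Omega$ changes $\|\cdot\|_{\mathcal T}$ by a constant factor, by Bernstein's inequality. After dualizing the supremum over $f$, the fit is a linear program of polynomial size.

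### A.4 Block models

In this subsection $\Omega=\sqrt\Delta$, and $\|\cdot\|_2$ is the $L^2$ norm for the uniform probability measure on $[-\Omega,\Omega]^d$. Let $\mathcal N$ be the set of probability measures on the unit ball with at most $K$ atoms and second-moment matrix at least $c_1^2\lambda I$. On $\mathcal E$ we have $\nu\in\mathcal N$.

**Lemma A.1.** *If $\nu,\nu'\in\mathcal N$ and $\chi=\|\varphi_\nu-\varphi_{\nu'}\|_2$, then*
$$\mathcal W(\nu,\nu')\le C\bigl(\chi+\Omega^{-1}\chi^{1/(2k-1)}\bigr).$$

*Proof.* Fix $0<r_0<\min(1,c_1\sqrt\lambda)$. A ball of radius $r_0$ holds at most $k$ atoms of either measure. Otherwise its center and the at most $d-2$ remaining atoms would span a proper subspace within distance $r_0$ of the whole support, contradicting the second-moment bound.

Let $\sigma=\nu-\nu'$, and let $y_1,\dots,y_r$, with $r\le2K$, be the points of the two supports. Draw $\omega$ uniformly from $[-\Omega/(2K),\Omega/(2K)]^d$. For $z\ne0$, condition on all coordinates of $\omega$ except the one where $z$ is largest in modulus. This shows that
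$$\mathbb P\bigl(|e^{\mathrm i\omega\cdot z}-1|<b\min(1,\Omega|z|)\bigr)\le Cb .$$
Moreover $\mathbb E\sum_{j=0}^{2K}|\varphi_\sigma(j\omega)|^2\le C\chi^2$, since $\varphi_\sigma(0)=0$. For a small constant $b>0$ we can therefore fix $\omega$ such that the points $\zeta_a=e^{\mathrm i\omega\cdot y_a}$ satisfy
$$|\zeta_a-\zeta_{a'}|\ge b\min(1,\Omega|y_a-y_{a'}|),\qquad|\varphi_\sigma(j\omega)|\le C\chi\quad(0\le j\le2K).$$
In particular, an open disc of radius $br_0/2$ holds at most $2k$ of the $\zeta_a$.

Take a minimum spanning tree on the $y_a$. Deleting an edge of length $l$ splits the points into sets $I$ and $I^c$ at distance $l$ from each other. Transport along the tree bounds $\mathcal W(\nu,\nu')$ by the sum of $l|\sigma(I)|$ over the edges.

Fix an edge and put $\gamma=\min(1,\Omega l)$. Let $\Gamma$ be the boundary of the union of the discs of radius $b\gamma/2$ centered at the $\zeta_a$ with $y_a\in I$. Its length is at most $C\gamma$, and every $\zeta_a$ is at distance at least $b\gamma/2$ from it. The divided differences of the data $\zeta_a\mapsto\mathbf 1\{y_a\in I\}$ are
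$$\frac1{2\pi\mathrm i}\oint_\Gamma\frac{dz}{\prod_{a\le s}(z-\zeta_a)},\qquad1\le s\le r.$$
At each $z$, at most $2k$ factors have modulus below $br_0/2$. So these integrals have modulus at most $C\gamma^{1-2k}$.

By Newton's formula, the interpolating polynomial $\sum_{j<r}p_jz^j$ has $|p_j|\le C\gamma^{1-2k}$. Hence
$$|\sigma(I)|=\Bigl|\sum_jp_j\varphi_\sigma(j\omega)\Bigr|\le C\chi\gamma^{1-2k}.$$
If $\Omega l\ge1$, then $l|\sigma(I)|\le C\chi$. Otherwise, since $|\sigma(I)|\le1$,
$$l|\sigma(I)|\le l|\sigma(I)|^{1/(2k-1)}\le C\Omega^{-1}\chi^{1/(2k-1)}.\qquad∎$$

**Proof of Proposition 4.4.** For $|\omega|_\infty\le\Omega$, expanding the logarithm shows that (2) equals
$$\exp\bigl(\mathrm i\omega\cdot MX_u+q_u(\omega)+O(n^{-1/2})\bigr),\qquad q_u(\omega)=\frac1{2n^2}\sum_{j\in V_0}W_{uj}^2(\omega\cdot h_j)^2\ge0 .$$
Here the remainder is $O(\Omega^3/n^2)$ and $\Omega\le\sqrt n$. By (6) and conditional independence, $\varphi^*=n_1^{-1}\sum_ue^{-q_u}G_u$ satisfies $\mathbb E\|\varphi^*-\varphi_\nu\|_2\le Cn^{-1/2}$.

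To estimate $q_u$, take a best rank-$d$ approximation of $A^\circ/\rho$ for the whole graph, and clip its entries to $[0,1]$. Call the result $\hat W$. Before clipping, its difference from $W$ has rank at most $2d$ and operator norm at most $2\|A^\circ-\rho W\|/\rho$. So (3) gives
$$\mathbb E\,n^{-2}\|\hat W-W\|_F^2\le C/\Delta .$$
Define $\hat q_u$ with $\hat W$ in place of $W$. Then
$$\epsilon_u:=\sup_{|\omega|_\infty\le\Omega}|\hat q_u-q_u|\le\frac{\Delta}{n^2}\sum_j|\hat W_{uj}-W_{uj}|,\qquad\mathbb E\,\frac1{n_1}\sum_u\epsilon_u^2\le\frac{C\Delta}{n^2}\le\frac Cn .$$

Put $\hat\varphi=n_1^{-1}\sum_ue^{-\hat q_u}G_u$. We have $\|\hat\varphi-\varphi^*\|_2\le n_1^{-1}\sum_u\epsilon_u\|G_u\|_2$. By Cauchy–Schwarz and (6), the right side has mean at most $Cn^{-1/2}$. This step needs no independence between $\hat W$ and $G_u$.

Let $\hat\nu$ minimize $\|\varphi_{\hat\nu}-\hat\varphi\|_2$ over $\mathcal N$. On $\mathcal E$ we have $\|\varphi_{\hat\nu}-\varphi_\nu\|_2\le2\|\hat\varphi-\varphi_\nu\|_2$. Lemma A.1 and Jensen's inequality finish the proof. ∎

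### A.5 Moment matching and graph laws

**Proof of Lemma 5.1.** Averaging a trigonometric polynomial of degree below $m$ over $m$ equally spaced angles returns its constant term. This gives the moments. The number of atoms follows by pairing each angle with its negative.

Let $T_m$ be the Chebyshev polynomial. The function $(1-t^2)T_m(t)$ is $(m+2)$-Lipschitz on $[-1,1]$ and equals $(-1)^b(1-t^2)$ on $\operatorname{supp}\beta_b$. This gives the distance bound. ∎

**Proof of Proposition 5.2.** Reveal the set $I$ of nodes drawn from the second mixture component, and the positions of all other nodes. This information has the same law under both hypotheses, and $\mathbb E|I|=nw$. Condition on it, and write $X_u=x+\eta t_ue_1$ for $u\in I$. Put
$$z=80\Delta\eta^2,\qquad\Theta=\sum_{s\ge m}\frac{z^s}{(s-1)!}.$$

For $0<\tau<1$, let the $t_u$ be i.i.d. with law $\beta_\tau=(1-\tau)\beta_0+\tau\beta_1$, and put $g=d(\beta_1-\beta_0)/d\beta_\tau$. The score of $A$ with respect to $\tau$ is
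$$\mathbb E\Bigl[\sum_{u\in I}g(t_u)\Bigm|A\Bigr]=\mathbb E\Bigl[\sum_{u\in I}\xi_u\Bigm|A\Bigr],\qquad\xi_u=\mathbb E\bigl[g(t_u)\mid A,(X_j)_{j\ne u}\bigr].$$
The conditional total variation distance is therefore at most
$$\frac12\int_0^1\Bigl(\mathbb E_\tau\Bigl(\sum_{u\in I}\xi_u\Bigr)^2\Bigr)^{1/2}d\tau.\tag{9}$$

*Step 1 (one row).* Fix $u\in I$, any set of other nodes, and their positions. Let $Q_t$ be the law of the edges from $u$ to these nodes when $t_u=t$. For a signed measure $\sigma$, write $Q_\sigma=\int Q_t\,d\sigma(t)$. Fix $t'\in\operatorname{supp}\beta_\tau$, with edge probabilities $p_j$. Then
$$\frac{Q_t(a)}{Q_{t'}(a)}=\prod_j\Bigl(1+\alpha_j(t)\frac{a_j-p_j}{\sqrt{p_j(1-p_j)}}\Bigr),\qquad\alpha_j(t)=\frac{\rho\eta(t-t')\langle e_1,X_j\rangle}{\sqrt{p_j(1-p_j)}}.$$
Since $p_j(1-p_j)\ge\rho/20$, we have $\alpha_j^2\le z/n$.

Suppose $\sigma$ is carried by $\operatorname{supp}\beta_\tau$, has $|\sigma|([-1,1])\le2$, and annihilates polynomials of degree below $r$. By orthonormality,
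$$\sum_a\frac{Q_\sigma(a)^2}{Q_{t'}(a)}=\sum_S\Bigl(\int\prod_{j\in S}\alpha_j\,d\sigma\Bigr)^2\le4\sum_{s\ge r}\frac{z^s}{s!}.$$
By convexity of the reciprocal, the same bound holds with $Q_{\beta_\tau}$ in the denominator.

Let $\Pi$ denote expectation under the posterior of $t_u$, given these edges and positions. Then $\Pi(f)=Q_{f\beta_\tau}/Q_{\beta_\tau}$. The measure $g\beta_\tau$ annihilates degrees below $m$, and $tg\beta_\tau$ annihilates degrees below $m-1$. Hence
$$\mathbb E\,\Pi(g)^2\le4\sum_{s\ge m}\frac{z^s}{s!},\qquad\mathbb E\,\Pi(tg)^2\le4\sum_{s\ge m-1}\frac{z^s}{s!}.\tag{10}$$
Taking the set of all other nodes gives $\mathbb E\xi_u^2\le4\Theta$.

*Step 2 (two rows).* Let $u\ne v$ lie in $I$. Define
$$\xi_u^0=\mathbb E\bigl[g(t_u)\mid(X_j,A_{uj})_{j\ne u,v}\bigr],$$
and define $\xi_v^0$ symmetrically. The variable $\xi_u^0$ is measurable for the conditioning that defines $\xi_v$, and it is independent of $t_v$. So $\mathbb E\xi_u^0\xi_v=\mathbb E\xi_u^0g(t_v)=0$. Likewise $\mathbb E\xi_u\xi_v^0=0$. Given $(X_j)_{j\ne u,v}$, the variables $\xi_u^0$ and $\xi_v^0$ are independent and centered. It follows that
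$$\mathbb E\xi_u\xi_v=\mathbb E(\xi_u-\xi_u^0)(\xi_v-\xi_v^0)\le\mathbb E(\xi_u-\xi_u^0)^2.$$

Let $\Pi$ be the posterior that defines $\xi_u^0$. Revealing $X_v$ does not change it. Put $p(t)=\rho\langle x+\eta te_1,X_v\rangle$ and $\bar p=\Pi(p)$. Bayes' rule for the remaining edge gives
$$\xi_u-\xi_u^0=\operatorname{Cov}_\Pi(g,p)\,\frac{A_{uv}-\bar p}{\bar p(1-\bar p)},\qquad|\operatorname{Cov}_\Pi(g,p)|\le\rho\eta\bigl(|\Pi(tg)|+|\Pi(g)|\bigr).$$
Using $\bar p(1-\bar p)\ge\rho/20$ and (10),
$$\mathbb E\xi_u\xi_v\le40\rho\eta^2\,\mathbb E\bigl[\Pi(tg)^2+\Pi(g)^2\bigr]\le\frac{4z}n\sum_{s\ge m-1}\frac{z^s}{s!}=\frac{4\Theta}n .$$

*Step 3 (summation).* We have shown that $\mathbb E(\sum_u\xi_u)^2\le8|I|\Theta$. Averaging (9) over the revealed information gives $\mathrm{TV}(P_0,P_1)^2\le2nw\Theta$. Since $z\le m/2$,
$$\Theta\le\frac{2z^m}{(m-1)!}\le2m\Bigl(\frac{ez}m\Bigr)^m\le\Bigl(\frac{2ez}m\Bigr)^m\le\Bigl(\frac{440\Delta\eta^2}m\Bigr)^m.\qquad∎$$

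### A.6 Cut distance controls transport

**Proof of Lemma 5.3.** Let $Z=(X,\tilde X)$ be any coupling of $\mu_\pi$ and $\mu_{\pi'}$. Let $\kappa$ be the cut norm of
$$D(Z,Z')=\langle X,X'\rangle-\langle\tilde X,\tilde X'\rangle .$$
We show that $\mathbb E|X-\tilde X|\le C\kappa$. We may assume that $\kappa$ is small.

Put $\Sigma=\mathbb EXX^\top$, $\tilde\Sigma=\mathbb E\tilde X\tilde X^\top$ and $\Gamma=\mathbb EX\tilde X^\top$. Test $D$ against a coordinate of $X'$ and the best sign function of $Z$. This gives $\mathbb E|\Sigma JX-\Gamma J\tilde X|\le d\kappa$. So the matrix $T=J\Sigma^{-1}\Gamma J$, which has bounded norm, satisfies
$$\mathbb E|X-T\tilde X|\le C\kappa.\tag{11}$$
Hence $\tilde X^\top(T^\top JT-J)\tilde X'$ has cut norm at most $C\kappa$. Testing against coordinates of $\tilde X$ and $\tilde X'$ gives $\|\tilde\Sigma(T^\top JT-J)\tilde\Sigma\|\le C\kappa$, and therefore $\|T^\top JT-J\|\le C\kappa$.

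Let $v_a$ be one of the fixed atoms of the family. Its mass is at least $1/(2d)$, so by (11) some $y\in\operatorname{supp}\mu_\pi$ has $|y-Tv_a|\le C\kappa$. Then $|\langle y,y\rangle-\langle v_a,v_a\rangle|\le C\kappa$. By the choice of $U$ and of the atoms, this forces $y=v_a$.

In family I, $T$ thus fixes a basis up to an error of $C\kappa$. In family II it approximately fixes $v_2,\dots,v_d$, and by (11) also the common mean $(x_0+v_2+\dots+v_d)/d$. These again form a basis. In both cases $\|T-I\|\le C\kappa$, so $\mathbb E|X-\tilde X|\le C\kappa$.

Finally, $\mu_\pi-\mu_{\pi'}$ is a fixed positive multiple of $\pi-\pi'$. Kantorovich duality gives the lemma. ∎

### A.7 The lower bounds in Theorem 3.1(a) and (b)

By (1), it suffices to use the pseudometric $\min(\delta_\square,1)$. It equals $\delta_\square$ between members of $\mathcal P$.

**The term $\psi$.** Put $y=\sqrt{L/\Delta}$ and $\eta=c_0\min(1,y)$, where $c_0$ is small and $440c_0^2\le1$. Take $m=\lceil3L\rceil$ if $y\le1$, and $m=\lceil3/\psi\rceil$ if $y>1$. Since $L\ge1$ and $\psi\le1$, we have $m\ge3$ and $\eta/m\ge c_0\psi/4$.

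In the first case, $440\Delta\eta^2/m\le1/3$. In the second, it is at most $\log(1+y)/(3y^2)\le1/(1+y)$. In both cases,
$$(440\Delta\eta^2/m)^m\le e^{-3L}.$$

Place $R\ge c\eta^{-d}$ segments $\{x_a+\eta te_1:|t|\le1\}$ in $U$, at mutual distance at least $\eta$. For $\theta\in\{0,1\}^R$, take the member of family I given by
$$\pi_\theta=\frac1R\sum_{a=1}^R\beta_{\theta_a}^{x_a,\eta}.$$
By Lemma 5.1, with $d_H$ the Hamming distance,
$$\mathcal W(\pi_\theta,\pi_{\theta'})\ge\int\operatorname{dist}(x,\operatorname{supp}\pi_{\theta'})\,d\pi_\theta(x)\ge\frac{d_H(\theta,\theta')}R\cdot\frac{\eta}{2(m+2)}.$$
If $d_H(\theta,\theta')=1$, Proposition 5.2 applies with $w=1/(2R)$. For $c_0$ small it gives
$$\mathrm{TV}^2\le Cn\eta^de^{-3L}\le Cc_0^dL^{d/2}e^{-2L}\le\tfrac14 .$$

Project any estimator to its nearest hypothesis $\hat\theta$, which at most doubles its loss. By Assouad's lemma, $\max_\theta\mathbb E\,d_H(\hat\theta,\theta)\ge R/4$. Lemma 5.3 then gives a risk of at least $c\eta/m\ge c\psi$.

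**The term $r_d(n)$.** The empirical measures of two independent uniform samples of size $n$ in a fixed cube are at expected $\mathcal W$-distance at least $c\,r_d(n)$. For $d=2$ this is the theorem of Ajtai, Komlós and Tusnády (1984). For $d=1$ it follows by comparing means, and for $d\ge3$ from nearest-neighbor distances.

Draw $x_a^0,x_a^1$, $1\le a\le n$, independently and uniformly in $U$, and draw $\theta$ uniformly in $\{0,1\}^n$. As a prior, use the member of family I with $\pi_\theta=n^{-1}\sum_a\delta_{x_a^{\theta_a}}$. Each node selects either a fixed atom or an index $a$. Obtain $\theta'$ by resampling $\theta_a$ at every index that no node selected.

The pairs $(A,\pi_\theta)$ and $(A,\pi_{\theta'})$ have the same law. By the triangle inequality and Lemma 5.3, the Bayes risk is at least $c\,\mathbb E\,\mathcal W(\pi_\theta,\pi_{\theta'})$. Now
$$\pi_\theta-\pi_{\theta'}=\frac1n\sum_ab_a\bigl(\delta_{x_a^{\theta_a}}-\delta_{x_a^{1-\theta_a}}\bigr),\qquad b_a=\mathbf 1\{\theta'_a\ne\theta_a\}.$$
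The vector $b$ is independent of $(x,\theta)$, and each entry has mean $\frac12(1-\frac1{2n})^n\ge\frac14$. Apply Jensen's inequality over $b$ in the dual formula for $\mathcal W$. The expected distance is at least one quarter of that between two independent uniform samples. This proves (a).

**Block models.** Suppose $k\ge2$. Take $m=2k-1$ and $\eta=c_0\Delta^{-1/2}n^{-1/(2m)}$. Use family II with $\pi=\beta_b^{x_0,\eta}$, $b=0,1$. Each law has $k+d-1=K$ atoms. For small $c_0$, Proposition 5.2 gives $\mathrm{TV}\le1/2$. Lemmas 5.1 and 5.3 give a cut distance of at least $c\eta$. Le Cam's two-point bound yields a risk of at least $c\Delta^{-1/2}n^{-1/(4k-2)}$, and $4k-2=4(K-d)+2$. For $k=1$, this term is dominated by $n^{-1/2}$.

For the term $n^{-1/2}$, fix the uniform law on $\max(d,2)$ generic points of $\mathbb B$. They span $\mathbb R^d$, and two of them have different expected degrees. Move mass $c_0n^{-1/2}$ from one of these two to the other. Both laws lie in $\mathcal P_K$ if $\lambda_0$ and $c_0$ are small.

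The two laws of the latent sample, and hence of the graph, are within total variation $1/2$. The integrals of the two graphons differ by at least $cn^{-1/2}$, and this difference is a lower bound on their cut distance. Le Cam's bound proves (b). ∎

### A.8 Small degrees

**Proof of Theorem 3.1(c).** Let $\xi$ be uniform on $\{\pm e_2,\dots,\pm e_d\}$. For $s\in\{1/20,1/10\}$, let $\mu_s$ be the law of $x_0+s\xi$. Both laws lie in $\mathcal P$ if $\lambda_0\le1/(400d)$. Their four-cycle densities, $4^{-4}+s^8/(d-1)^3$, differ. By the counting lemma, their cut distance is a positive constant.

Compare either graph law with the Erdős–Rényi law of edge probability $\rho/4$. Expanding the likelihood ratio in centered edge variables gives
$$1+\chi^2=\sum_H\Bigl(\mathbb E\prod_{uv\in H}\alpha_{uv}\Bigr)^2,\qquad\alpha_{uv}=\frac{\rho s^2\langle\xi_u,\xi_v\rangle}{\sqrt{(\rho/4)(1-\rho/4)}},$$
where $H$ ranges over edge sets. Here $\alpha_{uv}^2\le\rho/1000$.

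By the sign symmetry of $\xi$, only sets $H$ with all degrees even contribute. Each such set is an edge-disjoint union of cycles, and there are at most $n^l$ cycles of length $l$. For $\Delta\le100$,
$$1+\chi^2\le\exp\Bigl(\sum_{l\ge3}(\Delta/1000)^l\Bigr)\le1.01 .$$
The two graph laws are therefore within total variation $1/10$ of each other. Le Cam's bound gives a risk of at least $c$. ∎
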